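\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\med}{\operatorname{median}}

\title{A Simpler Distributed Single-Source Shortest Paths Algorithm\\
for Non-Negative Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that exact single-source shortest paths (SSSP) in directed graphs with polynomially bounded non-negative integer weights can be computed by a Las Vegas algorithm in $\tilde O(\sqrt n D^{1/4}+D)$ rounds of the Broadcast CONGEST model, on a network with $n$ nodes and diameter~$D$.
This bound, first obtained by Chechik and Mukhtar [PODC'20], implies both bounds of Forster and Nanongkai [FOCS'18].
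Earlier proofs compute approximate distances, make them satisfy a triangle inequality, and use them to reweight the graph.
We replace these three stages by one deterministic local procedure.
In $\tilde O(h)$ rounds, and with polylogarithmically many broadcasts per node, it finds the exact distance to every node that has a shortest path of at most $h$ edges.
The rest is standard sampling and scheduling.
For the same class of graphs, the argument also gives exact distances from $k$ sources in $\tilde O(\sqrt{nk}+\sqrt n D^{1/4}+D)$ rounds.
\end{abstract}

\section{Introduction}

We study exact single-source shortest paths (SSSP) in the CONGEST model~\cite{Pel00}.
The $n$ nodes of a network of unweighted diameter $D$ exchange short messages with their neighbors in synchronous rounds, and each node has to learn its weighted distance from a given source.

The Bellman-Ford algorithm takes $O(n)$ rounds, and $\tilde\Omega(\sqrt n+D)$ rounds are necessary~\cite{PR00}.\footnote{A tilde over $O$ or $\Omega$ hides powers of $\log n$.}
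Elkin~\cite{Elk17} found the first sublinear algorithm.
For directed graphs with polynomially bounded non-negative integer weights, faster algorithms were given by Ghaffari and Li~\cite{GL18} and by Forster and Nanongkai~\cite{FN18}.
The latter proved the two bounds $\tilde O(\sqrt{nD})$ and $\tilde O(\sqrt n D^{1/4}+n^{3/5}+D)$, which Chechik and Mukhtar~\cite{CM20} improved to $\tilde O(\sqrt n D^{1/4}+D)$.
Cao and Fineman~\cite{CF23} and Rozho\v{n} et al.~\cite{RHM23} later reached $\tilde O(\sqrt n+n^{2/5+o(1)}D^{2/5}+D)$ with the help of directed hop sets~\cite{CFR21}.

\subsection{Our Results}

Our main contribution is a simpler proof of the main result of~\cite{FN18}.
For directed graphs with weights in $\{0,1,\dots,W\}$, where $W\ge2$, we give a Las Vegas algorithm in the Broadcast CONGEST model that takes
\[
\tilde O\big((\sqrt n D^{1/4}+D)\log W\big)
\]
rounds, with high probability and in expectation (Theorem~\ref{thm:main}).
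Since $\sqrt nD^{1/4}+D\le 2\sqrt{nD}$, this implies both bounds of~\cite{FN18}, in the same model and with the same dependence on $W$.
It matches~\cite{CM20}; we do not reach the faster bound of~\cite{CF23,RHM23}.
The only results used without proof are the Chernoff bound and textbook communication over a breadth-first search (BFS) tree.

The new ingredient is a deterministic auxiliary algorithm (Lemma~\ref{lem:main}).
For polynomially bounded weights and $h\le n$, it runs for $\tilde O(h)$ rounds and each node broadcasts $\tilde O(1)$ messages.
It never underestimates a distance, and it is exact at every node that has a shortest path of at most $h$ edges.

\paragraph{Comparison with Earlier Proofs.}
The proof in~\cite{FN18} uses node sampling, random delays, and simulation of a skeleton graph by global broadcasts.
So does ours.
In addition, it needs
\begin{enumerate}[label=(\roman*),itemsep=0pt]
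\item an approximation algorithm for bounded-hop distances, extended to zero weights;
\item a construction that turns approximate distances into lower bounds obeying the triangle inequality on every edge; and
\item the reduction of Klein and Subramanian~\cite{KS97}, which repeatedly reweights the graph by such lower bounds.
\end{enumerate}
For the second bound, all three are applied again inside (ii).
Chechik and Mukhtar~\cite{CM20} and Rozho\v{n} et al.~\cite{RHM23} keep this outline and give new solutions to (ii).
The shortest earlier route known to us combines the black-box reduction of~\cite{RHM23} with the approximation algorithm of~\cite[Section~6.1]{FN18}; this reduction is also the one used in recent work~\cite{HLMT26,Sen26}.
Here, Section~\ref{sec:aux} takes the place of (i)--(iii) together, and its analysis consists of two short lemmas.
For polynomially bounded weights, the input graph is never reweighted and a single skeleton graph suffices.

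\paragraph{Additional Results.}
Since the weights stay fixed, several sources can share the skeleton graph.
For directed graphs with polynomially bounded non-negative integer weights, we obtain exact distances from $k$ sources in $\tilde O(\sqrt{nk}+\sqrt nD^{1/4}+D)$ rounds (Theorem~\ref{thm:multi}).
For $k\ge n^{1/3}$ this is $\tilde O(\sqrt{nk}+D)$.
Manoharan and Ramachandran~\cite{MR24} proved that bound for unweighted directed graphs and for $(1+\epsilon)$-approximate weighted distances.
We are not aware of an earlier proof for exact weighted distances.

\subsection{Further Related Work}

Nanongkai~\cite{Nan14} computes \emph{approximate} $h$-hop distances with $\tilde O(1)$ broadcasts per node, and our auxiliary algorithm is an exact substitute for that routine.
Ghaffari and Trygub~\cite{GT24} compute exact distances in undirected graphs with polylogarithmic congestion in $\tilde O(n)$ rounds, by divide and conquer over the range of distances.
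Bernstein and Nanongkai~\cite{BN19} solve the exact all-pairs problem in $\tilde O(n)$ rounds, and we use their notion of hop-accurate estimates.

\subsection{Overview of Techniques}

Every node keeps a label that estimates its distance from above.
Fix a shortest path of at most $h$ edges along which the labels are too large by at most $R$.
We want to halve this error.
It is enough to ensure that along each edge of the path the label grows by at most the edge weight plus $R/(2h)$.

Our only operation is a \emph{sweep}.
Every node raises a counter by a small amount $\delta$ per round.
It stops as soon as the counter is known to be an upper bound on its distance, and it broadcasts this value as its new label.
If the two counters of an edge satisfy the triangle inequality at the start, then the new labels satisfy it up to $\delta$.
Starting all counters at $0$ would thus repair every edge, but would take too long.
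For a fast sweep, each counter has to start within $O(R)$ of the current label.

We therefore pick a threshold $b$ and obtain the starting values by moving each label towards $b$ by up to~$R$.
This increases no gap between two labels.
If the labels of a path edge lie on opposite sides of $b$, the move shrinks their gap to at most the edge weight.
To reach all edges, we use the midpoints of the dyadic intervals as thresholds, from short intervals to long ones.
One sweep serves all intervals of the same length, so logarithmically many sweeps suffice.

Several ideas in this plan are borrowed.
A sweep is a weighted BFS with rounded lengths and staggered starting times, in the spirit of~\cite{Dia69,KS97,Nan14}.
Its starting values act like the potentials of scaling algorithms~\cite{Gab85}, except that they need not be feasible.
The closest precedent for our error reduction is the smoothing procedure of Rozho\v{n} et al.~\cite{RHM23}, which also groups nodes by their current estimates in order to halve an additive error.
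Repairing edges first within parts and then between parts is familiar from negative-weight SSSP~\cite{BNW22}.
The sampling is due to Ullman and Yannakakis~\cite{UY91}, and its use on two levels follows the reachability algorithm of Ghaffari and Udwani~\cite{GU15} and the approximation algorithm of~\cite{FN18}.
What we add is the rule for the starting values and its analysis along a single path.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and proves two standard lemmas.
Section~\ref{sec:aux} contains the auxiliary algorithm, and Section~\ref{sec:impl} derives the main theorem from it.
Multiple sources are treated in Section~\ref{sec:add}.
Appendix~\ref{apx:weights} is needed only for weights that are not polynomially bounded.

\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model and Problem Formulation}

The network is a connected undirected graph of diameter $D$ on a set $V$ of $n\ge2$ nodes with distinct $O(\log n)$-bit identifiers.
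In each round of the \emph{Broadcast CONGEST model}, a node may send one message of $\Theta(\log n)$ bits, which all its neighbors receive.
Local computation is free.

The input is a directed graph $G=(V,E,w)$ with $w\colon E\to\{0,\dots,W\}$ and a source $s$.
The bound $W\ge2$ is known to all nodes.
The endpoints of each edge are neighbors in the network, and both know its direction and weight.
Every node $v$ has to output its distance $d_G(s,v)$, which is $\infty$ if $v$ is unreachable.

\subsection{Notation and Terminology}

Following~\cite{BN19}, we call an estimate $\tilde d(x,v)$ \emph{$h$-hop-accurate} in $G$ if $\tilde d(x,v)\ge d_G(x,v)$, with equality whenever some shortest path from $x$ to $v$ has at most $h$ edges.
\emph{With high probability} means with probability $1-O(n^{-\gamma})$, for a constant $\gamma$ that we may choose as large as we like.
We put $a=(\gamma+2)\ln n$.

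\subsection{Toolkit}

\subsubsection{Global Communication}

We use the following facts about BFS trees~\cite{Pel00}.
In $O(D)$ rounds the nodes can build such a tree, agree on a common starting round, and compute the sum of one $O(\log n)$-bit number per node.
In particular, they learn $n$ and the depth of the tree.
The depth lies between $D/2$ and $D$, and we tacitly use it in place of $D$ when setting parameters.
If the nodes hold $M$ messages in total, they can \emph{publish} them, that is, make all of them known to every node, in $O(M+D)$ rounds.
They need not know $M$ in advance.

\subsubsection{Random Delays}

\begin{lemma}[cf.~\cite{LMR94,Nan14}]\label{lem:delay}
Consider a deterministic single-source algorithm in the Broadcast CONGEST model that takes $T\le n^{O(1)}$ rounds, and in which every node sends at most $\mu\le T$ messages, where $T$ and $\mu$ are known.
It can be run from each of $k$ given sources in $O((T+k\mu)\log n+D)$ rounds in total.
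This succeeds with high probability, and any failure is noticed by some node.
\end{lemma}

\begin{proof}
Each source draws a uniform delay from $\{1,\dots,k\mu\}$ and publishes it.
Round $t$ of a run with delay $z$ is executed in time slot $t+z$.
A slot is long enough to send $r=\Theta(\log n)$ messages, each tagged with its source.
The simulation fails only if some node has more than $r$ messages for one slot, which that node notices.

The rounds in which a node sends during an undisturbed run do not depend on the delays.
Hence each run asks a given node to send in a given slot with probability at most $1/k$, independently of the other runs.
At least $r$ runs do so with probability at most $\binom kr k^{-r}\le 1/r!$.
Now take a union bound over the polynomially many pairs of a node and a slot.
\end{proof}

\subsubsection{Sampling}

An \emph{$h$-sample} of a graph with source $s$ contains $s$, and contains each other node independently with probability $\min(1,a/h)$.

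\begin{lemma}[cf.~\cite{UY91}]\label{lem:sample}
Let $C$ be an $h$-sample of a graph with at most $n$ nodes and non-negative weights.
With high probability, every node reachable from $s$ has a simple shortest path from $s$ that, when cut at its nodes in $C$, falls into pieces of at most $h$ edges.
\end{lemma}

\begin{proof}
Fix one simple shortest path to each reachable node.
A piece of more than $h$ edges contains $h$ consecutive nodes outside $C$.
The fixed paths have at most $n^2$ sets of $h$ consecutive nodes, and $C$ misses each of them with probability at most $e^{-a}=n^{-\gamma-2}$.
\end{proof}

\section{Auxiliary Algorithm}\label{sec:aux}

This section proves the following lemma, on which the rest of the paper is built.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $G$ be a directed graph with non-negative integer weights and source~$s$.
Let $h,\Delta\ge1$ be integers such that all finite distances from $s$ are less than $\Delta$.
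Let $L=O(\log(2h\Delta))$ be the least positive integer with $2^L>2hL\Delta$.
The deterministic algorithm below gives every node $v$ an $h$-hop-accurate estimate $\tilde d(s,v)$.
It takes $O(hL^3)$ rounds, and every node broadcasts $L^2$ messages of $L$ bits.
A node only needs to know $h$, $\Delta$, its incoming edges, and whether it is the source.
\end{lemma}

Every node has a \emph{label}, initially $0$ at $s$ and $\Delta$ elsewhere.
The algorithm runs one \emph{phase} for each $\delta=\Delta,\Delta/2,\dots,\Delta/2^{L-1}$, in this order.
Within a phase, let
\[
R=2hL\delta
\qquad\text{and}\qquad
f_b(x)=\med(x-R,\;b,\;x+R).
\]
Thus $f_b$ moves $x$ towards $b$ by up to $R$.
It is non-decreasing and $1$-Lipschitz.
An \emph{$i$-block} is an interval $[j2^i\delta,(j+1)2^i\delta)$ with $j$ an integer.

Let $p_0(v)$ be the label of $v$ at the start of the phase.
The phase consists of \emph{sweeps} $i=1,\dots,L$.
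In sweep $i$, every node $v$ computes its next label $p_i(v)$ as follows.

\begin{enumerate}[align=left,label=\textbf{Step \arabic*.}]
\item Let $b$ be the midpoint of the $i$-block containing $p_0(v)$, and set $c(v)=f_b(p_{i-1}(v))-R$.
\item In round $t=0,1,\dots,4hL$ of the sweep, the \emph{counter} of $v$ has value $c(v)+t\delta$.
Node $v$ \emph{stops} in the first round in which the counter
\begin{itemize}[itemsep=0pt]
\item equals $p_{i-1}(v)$, or
\item is at least $p_i(u)+w(u,v)$ for an edge $(u,v)$ such that $u$ stopped in an earlier round.
\end{itemize}
It then sets $p_i(v)$ to the value of the counter and broadcasts it.
\end{enumerate}
After the last phase, a node with label $p$ outputs $\lfloor p\rfloor$ if $p<\Delta$, and $\infty$ otherwise.

Note that Step~1 selects the block by $p_0$ but applies $f_b$ to $p_{i-1}$.
Since $R$ and all midpoints are multiples of $\delta$, by induction so are all labels and counters of the phase.
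Moreover, $p_{i-1}(v)-2R\le c(v)\le p_{i-1}(v)$, and $2R=4hL\delta$.
Hence every node stops in every sweep, and labels never increase.

We first bound the effect of one sweep on an edge (Lemma~\ref{lem:sweep}), and then show that a phase halves the error along a shortest path of at most $h$ edges (Lemma~\ref{lem:phase}).
We abbreviate $d(v)=d_G(s,v)$.

\begin{lemma}\label{lem:sweep}
The label of a node $v$ is always at least $\min(d(v),\Delta)$.
Furthermore, in sweep $i$ every edge $(u,v)$ satisfies
\begin{equation}\label{eq:sweep}
p_i(v)-p_i(u)\le\max\big(c(v)-c(u),\,w(u,v)\big)+\delta .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds initially.
A new label of $v$ either equals the old one or, by induction over time, is at least $\min(d(u),\Delta)+w(u,v)\ge\min(d(v),\Delta)$ for some edge $(u,v)$.

If $v$ stops no later than one round after $u$, then $p_i(v)-p_i(u)\le c(v)-c(u)+\delta$.
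Otherwise $v$ already knew $p_i(u)$ in the round before it stopped.
As it did not stop in that round, $p_i(v)-\delta<p_i(u)+w(u,v)$.
\end{proof}

In particular, all labels lie in $[0,\Delta]$, and the label of $s$ stays $0$.

\begin{lemma}\label{lem:phase}
Let $\pi$ be a shortest path that starts at $s$ and has at most $h$ edges.
If $p_0(v)\le d(v)+R$ for all $v$ on $\pi$, then $p_L(v)\le d(v)+R/2$ for all $v$ on $\pi$.
\end{lemma}

\begin{proof}
Fix an edge $(u,v)$ of $\pi$ and write $w=w(u,v)=d(v)-d(u)\ge0$.
By the hypothesis and Lemma~\ref{lem:sweep}, all labels that $u$ and $v$ hold during the phase lie in the interval
\[
I=[d(u),\,d(v)+R].
\]
We show by induction on $i=0,\dots,L$ that
\begin{equation}\label{eq:inv}
p_i(v)-p_i(u)\le w+i\delta
\quad\text{if $p_0(u)$ and $p_0(v)$ lie in the same $i$-block.}
\end{equation}
A $0$-block contains only one multiple of $\delta$, so for $i=0$ the left side is $0$.
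For $i\ge1$, the two nodes use the same midpoint $b$ in Step~1, so that
\[
c(v)-c(u)=f_b(p_{i-1}(v))-f_b(p_{i-1}(u)).
\]
By~\eqref{eq:sweep}, it suffices to bound this difference by $w+(i-1)\delta$.

\emph{Case 1: $p_0(u)$ and $p_0(v)$ lie in the same $(i-1)$-block.}
Since $f_b$ is non-decreasing and $1$-Lipschitz, the induction hypothesis gives
\[
c(v)-c(u)\le\max\big(p_{i-1}(v)-p_{i-1}(u),\,0\big)\le w+(i-1)\delta .
\]

\emph{Case 2: they lie in different halves of their $i$-block.}
Then $b$ lies between them, so $b\in I$.
Evaluating the non-decreasing function $f_b$ at the endpoints of $I$ gives
\begin{align*}
c(v)-c(u)&\le f_b(d(v)+R)-f_b(d(u))\\
&=\max(d(v),b)-\min(d(u)+R,b)\\
&=\max\big(w-R,\;\;d(v)-b,\;\;b-d(u)-R,\;\;0\big)\le w,
\end{align*}
where the last inequality uses $d(u)\le b\le d(v)+R$.
This proves~\eqref{eq:inv}.

Since $2^L\delta\ge2\Delta$, all labels lie in a single $L$-block.
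Hence $p_L(v)-p_L(u)\le w(u,v)+L\delta$ for every edge $(u,v)$ of $\pi$.
Summing along $\pi$ from $p_L(s)=0$ gives $p_L(v)\le d(v)+hL\delta=d(v)+R/2$ for all $v$ on $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Finite distances are integers, so by Lemma~\ref{lem:sweep} no node outputs less than its distance.
Let $\pi$ be a shortest path from $s$ to $v$ with at most $h$ edges.
The hypothesis of Lemma~\ref{lem:phase} holds in the first phase, where $R\ge\Delta$.
As $R$ is halved from one phase to the next, it holds in every phase.
The final label of $v$ is therefore at most
\[
d(v)+hL\Delta/2^{L-1}<d(v)+1\le\Delta,
\]
and $v$ outputs $d(v)$.
There are $L^2$ sweeps of $4hL+1$ rounds each.
In each sweep a node sends one label, encoded as the integer $p_i(v)/\delta\in\{0,\dots,2^{L-1}\}$.
\end{proof}

\section{CONGEST Model Implementation}\label{sec:impl}

We now apply the auxiliary algorithm on two levels, first in the input graph and then in a skeleton graph.

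\begin{theorem}\label{thm:main}
Exact SSSP in directed graphs with weights in $\{0,1,\dots,W\}$ can be solved by a Las Vegas algorithm in the Broadcast CONGEST model within $\tilde O((\sqrt nD^{1/4}+D)\log W)$ rounds, with high probability and in expectation.
\end{theorem}

In this section we assume $W\le n^{O(1)}$, so that $L=O(\log n)$ in each use of Lemma~\ref{lem:main}.
Appendix~\ref{apx:weights} reduces the general case to this one.
Let
\[
h=\lceil\sqrt nD^{1/4}\rceil
\qquad\text{and}\qquad
h'=\lceil\sqrt n/D^{3/4}\rceil .
\]
The algorithm repeats the following \emph{attempt} until one is not aborted.

\begin{enumerate}[align=left,label=\textbf{Step \arabic*.}]
\item
Draw an $h$-sample $C$ of $V$ and an $h'$-sample $C'$ of $C$.
Apart from $s$, their expected sizes are at most $a\sqrt n/D^{1/4}$ and $a^2\sqrt D$.
Abort if either size exceeds seven times its bound; by the Chernoff bound, with high probability neither does.
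Otherwise publish both sets, in $\tilde O(\sqrt n+D)$ rounds.

\item
Run the auxiliary algorithm in $G$ from every $x\in C$, with hop parameter $h$ and $\Delta=nW$.
Schedule the runs by Lemma~\ref{lem:delay}, and abort if this fails.
Every node $v$ obtains $h$-hop-accurate estimates $\tilde d_G(x,v)$ for all $x\in C$.
This takes $\tilde O(h+|C|+D)$ rounds.

\item
Let the \emph{skeleton graph} $H$ have node set $C$ and an edge $(x,y)$ of weight $\tilde d_G(x,y)$ whenever this value is finite.
Its weights are non-negative integers less than $nW$.
Every node of $C$ already knows its incoming edges, so no communication is needed.

\item
Run the auxiliary algorithm in $H$ from every $x\in C'$, with hop parameter $h'$ and $\Delta=n^2W$.
All runs proceed in lockstep, and each round is simulated by publishing its messages, tagged with sender and source.
There are $\tilde O(h')$ rounds to simulate and $\tilde O(|C||C'|)$ messages in total, so this takes $\tilde O(h'D+|C||C'|)$ rounds.
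The final labels are among the published messages.
Hence every node learns estimates $\tilde d_H(x,y)$, $h'$-hop-accurate in $H$, for all $x\in C'$ and $y\in C$.

\item
Every node $v$ locally forms a multigraph $G_v$ on $C\cup\{v\}$ from the finite estimates it knows.
It has an edge $(x,y)$ of weight $\tilde d_H(x,y)$ for $x\in C'$ and $y\in C$, and an edge $(y,v)$ of weight $\tilde d_G(y,v)$ for $y\in C$.
The node computes $\hat d(v)=d_{G_v}(s,v)$.

\item
Every node sends $\hat d(v)$ to its neighbors.
Abort if some edge $(u,v)\in E$ has $\hat d(v)>\hat d(u)+w(u,v)$, and otherwise output $\hat d$.
This check, as in~\cite{HNS17,BN19}, takes $O(D)$ rounds.
\end{enumerate}

\begin{lemma}\label{lem:correct}
If an attempt reaches Step~5, then $\hat d(v)\ge d_G(s,v)$ for all $v$.
With high probability, it reaches Step~5 and equality holds for all $v$.
\end{lemma}

\begin{proof}
Every edge of $H$ weighs at least the distance in $G$ between its endpoints.
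The same then holds for every edge of $G_v$, which gives the first claim.

The graph $H$ is determined by $C$, because the auxiliary algorithm is deterministic.
We may therefore apply Lemma~\ref{lem:sample} to $G$ and $C$ and then, conditioned on $C$, to $H$ and $C'$.
With high probability both conclusions hold and Steps 1 and~2 do not abort.
Assume this, and let $v$ be reachable from $s$.

Take the path from $s$ to $v$ in $G$ provided by Lemma~\ref{lem:sample}, and let $y$ be its last node in $C$.
Each piece starts in $C$ and is a shortest path of at most $h$ edges, so $\tilde d_G$ is exact for its endpoints.
The pieces up to $y$ thus correspond to edges of $H$ of the same weights, and
\[
d_H(s,y)+\tilde d_G(y,v)\le d_G(s,y)+d_G(y,v)=d_G(s,v).
\]
In the same way, the pieces of the path from $s$ to $y$ in $H$ provided by Lemma~\ref{lem:sample} correspond to edges of $G_v$ of the same weights.
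Hence $\hat d(v)\le d_H(s,y)+\tilde d_G(y,v)\le d_G(s,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $W\le n^{O(1)}$]
Suppose that an attempt passes Step~6.
Summing the checked inequalities along a shortest path, starting from $\hat d(s)=0$, gives $\hat d(v)\le d_G(s,v)$.
By Lemma~\ref{lem:correct}, the output is then exact.
Exact distances pass the check, so an attempt succeeds with high probability, and the expected number of attempts is $O(1)$.
Finally,
\[
h'D\le\sqrt nD^{1/4}+D
\qquad\text{and}\qquad
|C||C'|=\tilde O(\sqrt nD^{1/4}),
\]
so every attempt takes $\tilde O(\sqrt nD^{1/4}+D)$ rounds.
\end{proof}

\section{Additional Results}\label{sec:add}

With other parameters, the algorithm of Section~\ref{sec:impl} handles many sources at once.

\begin{theorem}\label{thm:multi}
Let $G$ be a directed graph with polynomially bounded non-negative integer weights, and let $S$ be a set of $k\ge1$ sources.
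There is a Las Vegas algorithm in the Broadcast CONGEST model by which every node $v$ learns $d_G(s,v)$ for all $s\in S$.
It takes $\tilde O(\sqrt{nk}+\sqrt nD^{1/4}+D)$ rounds, with high probability and in expectation.
\end{theorem}

\begin{proof}
Let $q=\max(k,\sqrt D)\le n$, $h=\lceil\sqrt{nq}\rceil$, and $h'=\lceil\sqrt n/q^{3/2}\rceil$.
We modify an attempt as follows.

In Step~1, no node is forced into $C$ or $C'$, and the bounds on the expected sizes become $a\sqrt{n/q}$ and $a^2q$.
We also publish $S$.
Step~2 is run from all nodes of $C\cup S$, in $\tilde O(\sqrt{nq}+D)$ rounds.
In Step~3, the graph $H$ has node set $C\cup S$, but we keep only the edges that end in $C$.

Step~4 is run from every $x\in C'\cup S$.
The run from $x$ uses only the induced subgraph $H[C\cup\{x\}]$, which contains every path of $H$ starting at $x$.
There are $\tilde O(q)$ runs with $\tilde O(\sqrt{n/q})$ messages each.
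Since $D\le q^2$, we have $h'D\le\sqrt{nq}+D$, so this step also takes $\tilde O(\sqrt{nq}+D)$ rounds.
Steps 5 and~6 are carried out for each $s\in S$ with the sets $C\cup\{s\}$ and $C'\cup\{s\}$, in $O(k+D)$ rounds altogether.

For a fixed $s$, the set $C\cup\{s\}$ is an $h$-sample of $V$, and $C'\cup\{s\}$ is an $h'$-sample of it.
The proof of Lemma~\ref{lem:correct} applies with $H[C\cup\{s\}]$ as the skeleton graph: only edges entering $s$ may be missing, and simple paths from $s$ do not use them.
By a union bound over $S$, an attempt succeeds with high probability.
As before, any attempt that passes Step~6 is exact.
\end{proof}

\section{Conclusion and Discussion}

For polynomially bounded non-negative integer weights, hop-accurate distances can be computed with the same number of rounds and broadcasts as approximate bounded-hop distances, up to logarithmic factors.
The skeleton construction designed for reachability and approximation then yields exact distances directly.

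We did not optimize the logarithmic factors, and it would be interesting to know whether $O(L)$ sweeps can do the work of our $L^2$.
Randomness enters only through Lemmas~\ref{lem:delay} and~\ref{lem:sample}, so a deterministic version would need substitutes for just these two tools.
Our results do not narrow the gap between the upper bound of~\cite{CF23,RHM23} and the lower bound of~\cite{PR00}.

\appendix
\section{From Polynomial to Arbitrary Integer Weights}\label{apx:weights}

We complete the proof of Theorem~\ref{thm:main} with Gabow's bit scaling~\cite{Gab85}, which was applied to distributed shortest paths in~\cite{HNS17,GL18}.

\begin{proof}[Proof of Theorem~\ref{thm:main} for general $W$]
Let $\beta=\lceil\log_2(W+1)\rceil$.
For $0\le j\le\beta$, let $w_j=\lfloor w/2^j\rfloor$, and let $d_j(v)$ be the distance from $s$ to $v$ under $w_j$.
Since $w_\beta=0$, one call to the algorithm of Section~\ref{sec:impl} computes $d_\beta$.
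This identifies the unreachable nodes.
We delete their edges from $G$, and from then on they only relay messages.

Suppose that every reachable node knows $d_{j+1}$ for itself and its neighbors, and define
\[
w'(u,v)=w_j(u,v)+2d_{j+1}(u)-2d_{j+1}(v).
\]
These weights are non-negative because $w_j\ge2w_{j+1}$.
By telescoping, the distance from $s$ to $v$ under $w'$ is $d'(v)=d_j(v)-2d_{j+1}(v)$.
It is at most $n-1$ because $w_j\le2w_{j+1}+1$.
We may thus ignore the edges with $w'\ge n$ and compute $d'$ by one call with weights less than $n$.
Each node then broadcasts the $O(\log n)$-bit number $d'(v)$, from which it and its neighbors obtain $d_j(v)$.
After $\beta+1=O(\log W)$ calls in total, the nodes know $d_0=d_G(s,\cdot)$.

Every attempt takes $\tilde O(\sqrt nD^{1/4}+D)$ rounds, and the expected number of aborted attempts over all calls is $O(\beta n^{-\gamma})$.
By Markov's inequality, with high probability at most $\beta$ attempts are aborted.
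The claimed bound therefore holds in expectation and with high probability.
\end{proof}

\end{document}
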